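\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dist}{\mathop{\rm dist}}

\begin{document}
\title{Dense neural networks: how many weights does\\ uniform approximation need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many nonzero parameters a feed-forward ReLU network of depth at most $L$ needs in order to approximate uniformly every ReLU network with $d$ inputs, $d$ outputs, width $W\geq d$ and a fixed number $\ell\geq 2$ of hidden layers. The answer is $W^2/L+W\sqrt d$. Thus depth saves parameters until it reaches $W/\sqrt d$, and not beyond. In particular, the worst-case cost of a dense $d\times d$ matrix is $d^{3/2}$.
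\end{abstract}

\section{Introduction}
\label{S1}
Most parameters of a neural network (NN) sit in its dense matrices. A layer of width $W$ has $W$ neurons and about $W^2$ weights. One would like to know whether another NN, possibly deeper, can reproduce the same outputs with far fewer weights, and whether it can do so on every input. The second requirement matters when the inputs are chosen by an adversary or when their distribution is unknown.

We answer this question for the class $\Sigma_d(W,\ell;w)$ of maps from $[0,1]^d$ to $\R^d$ that are outputs of ReLU NNs with width $W\geq d$, depth $\ell\geq 2$ and parameters bounded by $w$. Let $N(L,\varepsilon)$ be the least number of nonzero parameters with which feed-forward ReLU NNs of depth at most $L$ approximate every map in this class within $\varepsilon$ in the uniform norm. We prove, see Theorems \ref{upper} and \ref{lower}, that for $L\geq \ell$ and $\varepsilon\leq (4W)^{-3}$,
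\begin{equation}
\label{main}
c\Big(\frac{W^2}{L}+W\sqrt d\Big)\leq N(L,\varepsilon)\leq \Lambda^{C}\Big(\frac{W^2}{L}+W\sqrt d\Big),
\qquad \Lambda:=\ell\log_2(2wW)+\log_2\frac1\varepsilon,
\end{equation}
with absolute constants $c,C>0$. The estimate from below allows arbitrary real parameters. The estimate from above is attained by NNs that keep the bound $w$. When the depth is unrestricted, these NNs have width at most $\Lambda^Cd$, while width $d$ is necessary.

The closest earlier result is due to Vardi, Yehudai and Shamir \cite{VYS}, who answered a question of Lu et al.\ \cite{LPWHW} on replacing wide NNs by narrow ones. They approximate a scalar NN of width $W$ and depth $\ell$, outside a set of small probability, by a NN of width $O(d)$ with $W^2\ell^2$ parameters, up to logarithms. With bounded weights their count becomes $W^3\ell^3$, and they ask whether this can be improved. Their construction for all inputs has depth of order $(2W)^\ell$. For fixed $\ell$, Theorem \ref{upper} gives bounded weights and accuracy on all inputs with $W\sqrt d$ nonzero parameters, up to logarithmic factors in the size and the width. Limits on the transformation of NNs are derived from covering numbers in \cite{OB}, and compression under further assumptions on the NN is studied in \cite{EGM,RJL}. We know of no earlier result that gives a polynomial saving for all NNs in the uniform norm when $d\asymp W$.

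Deep NNs can save parameters because they can read many digits of one weight. This is the bit extraction technique of \cite{BMM}, brought to approximation theory in \cite{Y2}. It requires rounding the input, and a continuous map must round incorrectly near the jumps. The usual remedy combines several copies of the NN that use different grids: $3^d$ copies in \cite{LSYZ}, and of order $d$ copies in \cite{S}. When $d\asymp W$, a factor $d$ cancels the whole saving.

We replace repetition by an erasure code. The matrix is encoded into an $m\times m$ array of small blocks, with $m$ slightly larger than $\sqrt d$, and each block rounds its input on its own grid. Since the data have dimension $d$, only about $d$ blocks can fail at the same point, and we show how to correct these failures continuously. Coding a matrix product against failing processors is a known idea in distributed computing, see \cite{HA,LLPPR,LSR}. To make it stable, we adapt the frame iteration of Lyubarskii and Vershynin \cite{LV}.

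Our notation and the known results that we use are collected in \S\ref{S2}. The coded matrix multiplication is described and analyzed in \S\ref{S3}, and it is realized by a NN in \S\ref{S4}. The matching estimates from below are proved in \S\ref{S5}.

\section{Preliminaries}
\label{S2}
Throughout, $\Omega:=[0,1]^d$, $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $\|\cdot\|$ is the spectral norm. Lipschitz constants refer to Euclidean norms, and scalar functions act on vectors coordinatewise. The constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

\subsection{Neural networks}
Let $\sigma(z):=\max\{z,0\}$. A feed-forward NN of depth $L$ has the form
$$
\Phi=A^{(L)}\circ\sigma\circ A^{(L-1)}\circ\cdots\circ\sigma\circ A^{(0)},\qquad A^{(k)}(y)=A_ky+a_k.
$$
Its {\it parameters} are the entries of the $A_k$ and $a_k$. Its {\it size} is the number of nonzero parameters, and its {\it width} is the largest dimension of its $L$ hidden layers. We always assume $1\leq d\leq W$, $W\geq2$ and $w\geq 1$. We denote by $\Sigma_d(W,\ell;w)$ the set of maps $\Omega\to\R^d$ given by NNs of depth $\ell$ and width at most $W$, with parameters in $[-w,w]$.

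For $1\leq L\leq\infty$, we define $N(L,\varepsilon)$ as the least $n$ such that every $F\in\Sigma_d(W,\ell;w)$ admits a NN $\Phi$ of size at most $n$ and depth between $1$ and $L$ with
$$
\sup_{x\in\Omega}|F(x)-\Phi(x)|_\infty\leq\varepsilon.
$$
We write $N_w(L,\varepsilon)$ when the parameters of $\Phi$ must lie in $[-w,w]$. Clearly, $N\leq N_w$.

The identity $z=\sigma(z)-\sigma(-z)$ carries a number across a layer with $O(1)$ parameters. It also turns a chain of NNs and affine maps into one NN, whose size is at most four times the sum of the sizes, with one extra layer for each link. For $a\geq 0$ we set
$$
\chi(z):=\sigma(z)-\sigma(z-1),\qquad [z]_a:=\sigma(z+a)-\sigma(z-a)-a,\qquad s_a(z):=z-[z]_a.
$$
Thus $\chi$ truncates to $[0,1]$, $[\cdot]_a$ truncates to $[-a,a]$, and $s_a$ is soft thresholding. These are NNs of size $O(1)$ in the variables $(z,a)$.

\subsection{Rounding and multiplication}
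Our construction depends on an integer $b\geq b_0$, where $b_0$ is a sufficiently large absolute constant. We set
\begin{equation}
\label{scales}
R:=2^b,\qquad \delta:=R^{-10},\qquad J:=10b,\qquad p:=24b,\qquad \rho:=2R^2,
\end{equation}
and write $X\lessapprox Y$ if $X\leq b^{C}Y$ for an absolute constant $C$. The following constructions are standard, see \cite{BMM} for (ii) and \cite{Y1} for (iii).

\begin{lemma}
\label{elem}
There are NNs of size and depth $O(b)$, with parameters bounded by $R^{O(1)}$, that compute
\begin{itemize}
\item[(i)] $\dist(z,\Z)$, for $|z|\leq 2^p$;
\item[(ii)] $\lfloor z\rfloor$, for $|z|\leq 2^p$ with $\dist(z,\Z)\geq\delta$;
\item[(iii)] an $O(R^2)$-Lipschitz function $\mu$ on $[0,1]\times\R$ with $|\mu(\lambda,z)-\lambda[z]_{3R^2}|\leq\delta$.
\end{itemize}
\end{lemma}
{\bf Proof:} In (i) and (ii) we add $2^p$, so that $z\in[0,2^{p+1}]$. The maps $z\mapsto|z-2^k|$, applied for $k=p,\ldots,0$, preserve the distance to $\Z$ and bring $z$ into $[0,1]$. There the distance equals $\frac12-|z-\frac12|$. If $\dist(z,\Z)\geq \delta$, the maps $z\mapsto z-2^k\chi((z-2^k)/\delta)$, applied for $k=p,\ldots,0$, remove the binary digits of $\lfloor z\rfloor$ and leave the fractional part. This gives (ii).

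For (iii), let $T(z):=1-|2z-1|$, and let $T^k$ be its $k$-th iterate. On $[0,1]$, the function $S(z):=z-\sum_{k=1}^{7b}4^{-k}T^k(z)$ is the piecewise linear interpolant of $z^2$ with step $R^{-7}$, see \cite{Y1}. It is $2$-Lipschitz, and its error is at most $R^{-14}$. With $\tilde z:=[z]_{3R^2}/(3R^2)$, we take
$\mu(\lambda,z):=3R^2\big(S(|\lambda+\tilde z|/2)-S(|\lambda-\tilde z|/2)\big)$.
\hfill$\Box$

\subsection{Frames}
Let $m\geq 8$ be a power of two, and let $U$ be the orthogonal $m\times m$ Walsh--Hadamard matrix. Its entries are $\pm m^{-1/2}$, and it is a product of $\log_2m$ matrices with two nonzero entries in each row. We use the following case of \cite[Theorem 12.31]{FR}, which goes back to \cite{RV}. Let $U'$ consist of $k\geq C\kappa(\ln m)^4$ rows of $U$, drawn independently and uniformly. Then, with probability at least $1-m^{-(\ln m)^3}$, we have $|U'z|^2\leq \frac{3k}{2m}|z|^2$ for all $z$ with at most $\kappa$ nonzero coordinates.

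\begin{lemma}
\label{frame}
There is an absolute constant $C_0$ with the following property. If $\kappa\geq1$ is an integer and $m\geq C_0\kappa(\log_2m)^4$, then some $m/8$ distinct columns of $U$ form a matrix $H$ in which every submatrix of at most $\kappa$ rows has squared spectral norm at most $1/2$.
\end{lemma}
{\bf Proof:} We take $k=m/4$, so that $\frac{3k}{2m}<\frac12$. The expected number of coinciding pairs of draws is at most $m/32$. Hence, with probability at least $3/4$, at least $m/8$ distinct rows are drawn. We fix an outcome for which both events hold, keep $m/8$ distinct rows, and transpose, using $U^T=U$.
\hfill$\Box$

\subsection{Counting neural networks}
We need two known estimates. The first is a form of Warren's theorem \cite{Wa}, see \cite[Lemma 1]{BMM}.

\begin{theorem}
\label{warren}
Let $P_1,\ldots,P_M$ be real polynomials of degree at most $D$ in $n\leq M$ variables. Then the vector $({\bf 1}[P_i(\theta)>0])_{i=1}^M$ takes at most $2(2eMD/n)^n$ values as $\theta$ ranges over $\R^n$.
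\end{theorem}

The second is the ReLU case of the Lipschitz estimate of Petrova and Wojtaszczyk \cite[Theorem 3.1]{PW}, with the constant obtained in their proof.

\begin{theorem}
\label{lip}
Consider two scalar NNs on $\Omega$ with $L$ hidden layers of dimension $V\geq 2$ and parameter vectors $\theta,\theta'$ bounded by $w$. Their outputs differ on $\Omega$ by at most $(d+2)(L+2)[V(w+1)]^L|\theta-\theta'|_\infty$.
\end{theorem}

\section{Matrix multiplication tolerates failed roundings}
\label{S3}
In this section, $W$ and $m$ are powers of two and $A\in\R^{W\times W}$, where
\begin{equation}
\label{range}
\sqrt d\,b^7\leq m\leq W\leq R,\qquad \|A\|\leq R.
\end{equation}
We construct a Lipschitz map $\Psi$ that approximates $y\mapsto Ay$ and uses $A$ only through products of small integer matrices with integer vectors.

We set $t:=8W/m\leq R$ and $\kappa:=\lceil 2\sqrt d\,b^2\rceil$. Since $\log_2 m\leq b$, Lemma \ref{frame} provides a matrix $H$. We arrange each $y\in\R^W$ as a matrix with $m/8$ rows and $t$ columns, and let $H_\alpha y\in\R^t$ be the $\alpha$-th row of $Hy$, $\alpha=1,\ldots,m$. In the order of symmetric matrices,
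\begin{equation}
\label{tight}
\sum_{\alpha=1}^mH_\alpha^TH_\alpha=I,\qquad \sum_{\alpha\in E}H_\alpha^TH_\alpha\leq\frac12I\quad\hbox{if}\quad\#E\leq\kappa.
\end{equation}
The first identity and the inequality $\sqrt{mt}\leq R$ give
\begin{equation}
\label{noise}
\Big|\sum_{\alpha=1}^m H_\alpha^Tz_\alpha\Big|\leq R\max_\alpha|z_\alpha|_\infty,\qquad z_\alpha\in\R^t.
\end{equation}

\subsection{One block}
A {\it block} consists of a matrix $B\in\R^{t\times t}$ with $\|B\|\leq R$ and a shift $\xi\in[0,1)$. Let $\hat B:=\lfloor B/\delta\rfloor$, taken entrywise. For an input $c\in\R^t$, we define
$$
q:=\lfloor c/\delta+\xi\rfloor\in\Z^t,\qquad D:=\min_{1\leq\tau\leq t}\dist(c_\tau/\delta+\xi,\Z),
$$
and
\begin{equation}
\label{block}
\varphi:=\chi(2-D/\delta),\qquad \psi:=\chi(3-D/\delta),\qquad v:=\big[\delta^2\hat Bq\big]_{\rho(1-\varphi)}.
\end{equation}
The vector $v$ is the output of the block. The flags $\varphi$ and $\psi$ report that $c$ is close to a jump of $q$. They do not depend on $B$, and
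\begin{equation}
\label{flags}
\varphi<1\ \Rightarrow\ D>\delta,\qquad \varphi>0\ \Rightarrow\ \psi=1,\qquad \psi>0\ \Rightarrow\ D<3\delta.
\end{equation}

\begin{lemma}
\label{oneblock}
The flags and the coordinates of $v$ are $\rho\delta^{-2}$-Lipschitz functions of $c$. If $|c|\leq 2R$, then
$$
|v-Bc|_\infty\leq \rho\varphi+4R^2\delta.
$$
\end{lemma}
{\bf Proof:} The function $D$ is $\delta^{-1}$-Lipschitz, so the flags are $\delta^{-2}$-Lipschitz. Let $c,c'\in\R^t$. If $\varphi<1$ on the segment $[c,c']$, then $q$ is constant there, and $|v(c)-v(c')|_\infty\leq\rho|\varphi(c)-\varphi(c')|$. Otherwise $\varphi(c'')=1$ for some $c''$ on the segment, and
$$
|v(c)|_\infty+|v(c')|_\infty\leq\rho\delta^{-2}\big(|c-c''|+|c'-c''|\big)=\rho\delta^{-2}|c-c'|.
$$
This proves the first claim. The entries of $\delta\hat B-B$ and $\delta q-c$ are at most $\delta$ in absolute value. Hence, for $|c|\leq 2R$,
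\begin{equation}
\label{round}
|\delta^2\hat Bq-Bc|_\infty\leq t\delta(2R+\delta)+tR\delta\leq4R^2\delta.
\end{equation}
The truncation in (\ref{block}) is $1$-Lipschitz. It moves each coordinate of $Bc$ by at most $\rho\varphi$, because $|Bc|_\infty\leq\rho$.
\hfill$\Box$

\subsection{The map $\Psi$}
We use $Jm^2$ blocks, indexed by $1\leq j\leq J$ and $1\leq\alpha,\beta\leq m$. The block $(j,\alpha,\beta)$ has the matrix $H_\beta AH_\alpha^T$ and its own shift $\xi_{j\alpha\beta}$. The $m$ blocks with the same $(j,\alpha)$ form a {\it group} and receive the same input $c_{j\alpha}$.

First we split $y$ among the groups. Starting from $y_1:=y$, we define for $j=1,\ldots,J$
\begin{equation}
\label{split}
c_{j\alpha}:=H_\alpha y_j,\qquad
\lambda_{j\alpha}:=\chi\Big(\kappa+1-\sum_{\beta=1}^m\psi_{j\alpha\beta}\Big),\qquad
y_{j+1}:=y_j-\sum_{\alpha=1}^mH_\alpha^T\mu(\lambda_{j\alpha},c_{j\alpha}).
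\end{equation}
A group with too many flags gets $\lambda_{j\alpha}=0$, and its share of the input passes to the next round.

Next we decode each group. Starting from $u^0_{j\alpha}:=0\in\R^W$, we define for $i=0,\ldots,J-1$
\begin{equation}
\label{decode}
u^{i+1}_{j\alpha}:=u^i_{j\alpha}+\sum_{\beta=1}^mH_\beta^T\,s_{\rho\varphi_{j\alpha\beta}}\big(v_{j\alpha\beta}-H_\beta u^i_{j\alpha}\big).
\end{equation}
Finally, we set
\begin{equation}
\label{psi}
\Psi(y):=\sum_{j=1}^J\sum_{\alpha=1}^m\mu(\lambda_{j\alpha},u^J_{j\alpha}).
\end{equation}

\begin{theorem}
\label{coded}
Assume {\rm (\ref{range})}. For every choice of shifts, $\Psi$ is $2^{b^3}$-Lipschitz, and $|c_{j\alpha}|\leq 2R$ whenever $|y|\leq R$. Moreover, if $Y:\Omega\to\R^W$ is $2^{b^4}$-Lipschitz and $|Y|\leq R$ on $\Omega$, then the shifts can be chosen so that
$$
|\Psi(Y(x))-AY(x)|\leq 1/R\qquad\hbox{for all }x\in\Omega.
$$
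\end{theorem}
{\bf Proof:} The computation (\ref{split})--(\ref{psi}) has $O(J)$ stages. By Lemmas \ref{elem} and \ref{oneblock}, each stage is an $R^{O(1)}$-Lipschitz function of the quantities computed before it. Therefore $\Psi$ and all maps $y\mapsto y_j$ have Lipschitz constants at most $2^{O(b^2)}\leq2^{b^3}$.

Let $|y|\leq R$. As long as $|y_j|\leq 2R$, Lemma \ref{elem}(iii), (\ref{tight}) and (\ref{noise}) give
\begin{equation}
\label{resid}
y_{j+1}=y_j-\sum_\alpha\lambda_{j\alpha}H_\alpha^Tc_{j\alpha}+e_j=\sum_\alpha(1-\lambda_{j\alpha})H_\alpha^TH_\alpha y_j+e_j,\qquad |e_j|\leq R\delta.
\end{equation}
Thus $|y_{j+1}|\leq|y_j|+R\delta$. By induction, $|c_{j\alpha}|\leq|y_j|\leq2R$ for all $j$. In the rest of the proof, $y=Y(x)$.

\smallskip
\noindent{\it Choice of the shifts.} We claim that the shifts can be chosen so that
\begin{equation}
\label{few}
\#\{(\alpha,\beta):\psi_{j\alpha\beta}>0\}<\kappa^2\qquad\hbox{for all }x\in\Omega\hbox{ and all }j.
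\end{equation}
Suppose that the shifts of the rounds before $j$ are fixed. They determine the map $x\mapsto y_j$, which is $K$-Lipschitz with $K:=2^{b^4+b^3}$. We take a $(\delta^2/K)$-net of $\Omega$ with at most
$$
(2\sqrt d\,K\delta^{-2})^d\leq2^{2db^4}
$$
points, and draw the shifts of round $j$ independently and uniformly from $[0,1)$. At a fixed point of the net, the $m^2$ events $D_{j\alpha\beta}<4\delta$ are independent, and each has probability at most $8t\delta$. The probability that at least $\kappa^2$ of them occur is at most
$$
(8m^2t\delta)^{\kappa^2}\leq(64R^2\delta)^{\kappa^2}\leq2^{-4db^4}.
$$
Hence there are shifts for which fewer than $\kappa^2$ of these events occur at every point of the net. If $\psi_{j\alpha\beta}>0$ at $x$, then $D_{j\alpha\beta}<3\delta$ at $x$, and so $D_{j\alpha\beta}<4\delta$ at the nearest point of the net. This proves (\ref{few}). We now fix $x\in\Omega$.

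\smallskip
\noindent{\it The splitting is accurate.} If $\lambda_{j\alpha}<1$, then more than $\kappa$ blocks of the group $(j,\alpha)$ have $\psi>0$. By (\ref{few}), there are fewer than $\kappa$ such groups in round $j$. Now (\ref{tight}) and (\ref{resid}) give $|y_{j+1}|\leq\frac12|y_j|+R\delta$. Since $2^{-J}=\delta$, we obtain $|y_{J+1}|\leq3R\delta$. We sum the first identity in (\ref{resid}) over $j$ and apply $A$. With $u^*_{j\alpha}:=AH_\alpha^Tc_{j\alpha}$, this yields
\begin{equation}
\label{sum}
\Big|Ay-\sum_{j,\alpha}\lambda_{j\alpha}u^*_{j\alpha}\Big|\leq (J+3)R^2\delta\leq R^3\delta.
\end{equation}

\smallskip
\noindent{\it The decoding is accurate.} Fix a group with $\lambda_{j\alpha}>0$ and omit the indices $j,\alpha$. We have $\sum_\beta\psi_\beta<\kappa+1$, so by (\ref{flags}) the set $E:=\{\beta:\varphi_\beta>0\}$ has at most $\kappa$ elements. By Lemma \ref{oneblock},
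$$
v_\beta=H_\beta u^*+\nu_\beta+\nu_\beta',\qquad|\nu_\beta|_\infty\leq\rho\varphi_\beta,\qquad|\nu'_\beta|_\infty\leq4R^2\delta.
$$
The function $s_a$ is nondecreasing and $1$-Lipschitz, and it vanishes on $[-a,a]$. Hence, for $|\nu|\leq a$, the number $s_a(z+\nu)$ lies between $0$ and $z$, and it equals $z$ if $a=0$. It follows that, at each iteration,
$$
s_{\rho\varphi_\beta}(v_\beta-H_\beta u^i)=\Theta_\beta H_\beta(u^*-u^i)+\nu''_\beta,\qquad|\nu''_\beta|_\infty\leq4R^2\delta,
$$
where $\Theta_\beta$ is diagonal with entries in $[0,1]$, and $\Theta_\beta=I$ for $\beta\notin E$. Substituting in (\ref{decode}), we find
$$
u^*-u^{i+1}=\sum_{\beta\in E}H_\beta^T(I-\Theta_\beta)H_\beta(u^*-u^i)-\sum_\beta H_\beta^T\nu''_\beta.
$$
By (\ref{tight}) and (\ref{noise}), $|u^*-u^{i+1}|\leq\frac12|u^*-u^i|+4R^3\delta$. Since $|u^*|\leq2R^2$, we get
$$
|u^*-u^J|\leq2R^2\delta+8R^3\delta\leq R^4\delta.
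$$
In particular $|u^J|\leq3R^2$, and Lemma \ref{elem}(iii) gives $|\mu(\lambda,u^J)-\lambda u^*|\leq2R^4\delta$.

The last inequality also holds for a group with $\lambda=0$, because $|\mu(0,z)|\leq\delta$ for every $z\in\R$. There are $Jm\leq R^2$ groups. Together with (\ref{sum}), this gives $|\Psi(y)-Ay|\leq2R^6\delta+R^3\delta\leq1/R$.
\hfill$\Box$

\section{Dense NNs can be compressed uniformly}
\label{S4}
We now realize $\Psi$ by a narrow NN. Each block keeps its $t$ outputs in the digits of one real number, as is done for whole layers in \cite{VYS}. The encoding is linear (Kronecker substitution), so a single weight holds a whole column of $\hat B$. This is where the parameters are saved.

\begin{theorem}
\label{upper}
There is an absolute constant $C$ with the following property. Let $1\leq\ell\leq L\leq\infty$ and $0<\varepsilon\leq1/2$, and let $\Lambda$ be as in {\rm (\ref{main})}. For every $F\in\Sigma_d(W,\ell;w)$ there is a NN $\Phi$ of depth at most $L$, with parameters in $[-w,w]$, such that $|F-\Phi|\leq\varepsilon$ on $\Omega$ and
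$$
{\rm size}(\Phi)\leq\Lambda^C\Big(\frac{W^2}{L}+W\sqrt d\Big),\qquad
{\rm width}(\Phi)\leq\Lambda^C\Big(\frac{W^2}{L^2}+d\Big).
$$
\end{theorem}
{\bf Proof:} Increasing $W$ by a factor less than two and padding with zeros, we may assume that $W$ is a power of two and that the matrices $A_0,\ldots,A_\ell$ of $F$ are $W\times W$. We set
$$
M:=2wW,\qquad b:=\max\{b_0,\lceil\log_2(2M^{\ell+1}/\varepsilon)\rceil\}.
$$
Then $\ell\leq b\lesssim\Lambda$, $W\leq R$ and $\|A_k\|\leq M/2\leq R$. Let $m$ be a power of two with $\sqrt d\,b^7\leq m\leq W$. We first construct an approximating NN with parameters in $[-1,1]$ and
\begin{equation}
\label{cost}
{\rm width}\lessapprox m^2,\qquad{\rm depth}\lessapprox W/m,\qquad{\rm size}\lessapprox Wm.
\end{equation}

\smallskip
\noindent{\it The approximating map.} Let $Y_0(x)$ be $x$, padded with zeros. For $k=0,\ldots,\ell$, let $\Psi_k$ be the map that Theorem \ref{coded} provides for $A_k$ and $Y_k$. We set
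$$
Y_{k+1}:=\sigma(\Psi_k(Y_k)+a_k)\quad(k<\ell),\qquad Y_{\ell+1}:=\Psi_\ell(Y_\ell)+a_\ell.
$$
The exact $k$-th layer of $F$ has norm at most $M^{k+1}$. Its uniform distance $\eta_k$ from $Y_k$ satisfies $\eta_0=0$ and $\eta_{k+1}\leq M\eta_k/2+1/R$, so $\eta_k\leq M^k/R$. By induction, for $k\leq\ell$ the map $Y_k$ is bounded by $M^{\ell+1}+1\leq R$ and has Lipschitz constant at most $2^{kb^3}\leq2^{b^4}$. Thus Theorem \ref{coded} applies at every stage, and the first $d$ coordinates of $Y_{\ell+1}$ approximate $F$ within $\varepsilon$. We will compute these coordinates exactly.

\smallskip
\noindent{\it One number for each block.} Consider a block with input $|c|\leq2R$. By (\ref{round}), $|\hat Bq|_\infty\leq3R^{22}<2^{p-1}$. Hence the integers $f_i:=(\hat Bq)_i+2^{p-1}$ lie in $[0,2^p)$. With $Q:=2^{p+2}$, we define the {\it word} of the block as
\begin{equation}
\label{word}
Z:=\sum_{i=1}^tQ^{1-i}f_i=\gamma_0+\sum_{\tau=1}^t\gamma_\tau q_\tau,\qquad
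\gamma_0:=2^{p-1}\sum_{i=1}^tQ^{1-i},\qquad\gamma_\tau:=\sum_{i=1}^tQ^{1-i}\hat B_{i\tau}.
\end{equation}
The $t+1$ coefficients $\gamma_0,\ldots,\gamma_t$ are bounded by $R^{O(1)}$. The integers $f_\tau$ are recovered one at a time by
\begin{equation}
\label{pop}
Z_1:=Z,\qquad f_\tau=\lfloor Z_\tau+1/4\rfloor,\qquad Z_{\tau+1}:=Q(Z_\tau-f_\tau).
\end{equation}
Indeed, $0\leq Z_\tau-f_\tau\leq2^p/(Q-1)\leq1/3$. This also shows that Lemma \ref{elem}(ii) computes the floor in (\ref{pop}).

Suppose that all floors, in $q$ and in (\ref{pop}), are replaced by the NN from Lemma \ref{elem}(ii). If $\varphi<1$, then $D>\delta$ and all of them are correct. If $\varphi=1$, they may be wrong, but the truncation in (\ref{block}) returns $0$ in any case. Thus
\begin{equation}
\label{vtau}
v_\tau=\big[\delta^2(f_\tau-2^{p-1})\big]_{\rho(1-\varphi)}
\end{equation}
is computed exactly for every input.

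\smallskip
\noindent{\it Reading a layer.} We call a NN a {\it step} if its size is $\lessapprox m^2$, its depth is $\lessapprox1$, and its parameters are bounded by $R^{O(1)}$. A step can carry $O(Jm^2)$ numbers along with its own work. After deleting the neurons without outgoing weights, its width is $\lessapprox m^2$.

The {\it memory} of $Y_0$ is $x$, which consists of $d\leq m^2$ numbers. The memory of $Y_{k+1}$ consists of the words $Z_{j\alpha\beta}$, the flags $\varphi_{j\alpha\beta}$ and the numbers $\lambda_{j\alpha}$ that arise in the computation of $\Psi_k(Y_k)$. These are $O(Jm^2)$ numbers.

From a working copy of its memory, $t$ consecutive steps produce the $t$ columns of $Y_k$, one column in each step. This is clear for $k=0$. For $k\geq1$, step $\tau$ first applies (\ref{pop}) and (\ref{vtau}) to all $Jm^2$ words in parallel. Once the $\varphi$ and $\lambda$ are given, formulas (\ref{decode}) and (\ref{psi}) act on each column separately. For one column, they require $J$ iterations in each of the $Jm$ groups, and $Jm^2/8$ evaluations of $\mu$. An iteration multiplies a vector by $H$ and by $H^T$, which takes size $O(m\log m)$ and depth $O(\log m)$ by the factorization of $U$. Lastly, we add the biases and, if $k\leq\ell$, apply $\sigma$. The total size is $\lessapprox m^2$ and the depth is $\lessapprox1$, with constants independent of $k$.

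\smallskip
\noindent{\it Writing the next layer.} We obtain the memory of $Y_{k+1}$ from that of $Y_k$ in $J$ sweeps. Sweep $j$ makes a new working copy of the old memory. It initializes each word $Z_{j\alpha\beta}$ with its $\gamma_0$, and each running minimum $D_{j\alpha\beta}$ with $1/2$. Then, for $\tau=1,\ldots,t$, it performs the following step.
\begin{enumerate}
\item Read column $\tau$ of $y=Y_k$.
\item Compute column $\tau$ of $y_1,\ldots,y_j$ by (\ref{split}), using the numbers $\lambda$ stored in the earlier sweeps. One more multiplication by $H$ gives the $\tau$-th coordinate of every $c_{j\alpha}$.
\item In each of the $m^2$ blocks of round $j$, update $D$ by Lemma \ref{elem}(i), compute $q_\tau$ by Lemma \ref{elem}(ii), and add $\gamma_\tau q_\tau$ to the word.
\end{enumerate}
Lemma \ref{elem} applies because $|c_{j\alpha}|\leq2R$. One further step computes the flags and the numbers $\lambda_{j\alpha}$ from the minima. After sweep $J$, the old memory is discarded.

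We perform these sweeps for $k=0,\ldots,\ell$. Then we read $Y_{\ell+1}$ and retain its first $d\leq m^2$ coordinates. The resulting NN consists of $O(\ell Jt)\lessapprox W/m$ steps, so it satisfies (\ref{cost}).

\smallskip
\noindent{\it Bounding the parameters.} This NN has some depth $L_0\lessapprox W/m$ and parameters bounded by $2^g$, with an integer $g=O(b)$. For $i=0,\ldots,L_0$, we divide its $i$-th matrix by $2^g$ and its $i$-th bias by $2^{g(i+1)}$. By the homogeneity of $\sigma$, this divides the output by $2^{g(L_0+1)}$. We store two copies each of the positive and negative parts of every output. A layer that adds these copies doubles the output, using $O(d)$ weights equal to one. Appending $g(L_0+1)$ such layers restores the output. Since $d\leq m^2$, (\ref{cost}) still holds.

\smallskip
\noindent{\it Choice of $m$.} Let $C_1$ be an absolute constant such that the depth in (\ref{cost}) is at most $b^{C_1}W/m$. Let $m$ be the least power of two with
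$$
m\geq\max\{\sqrt d\,b^7,\ b^{C_1}W/L\}.
$$
Then $m\lessapprox\sqrt d+W/L$. If $m\leq W$, the NN constructed above has depth at most $L$, and (\ref{cost}) gives the theorem. If $m>W$, we use the NN that defines $F$. It has depth $\ell\leq L$, width at most $W\leq m^2$, and size $O(\ell W^2)\lessapprox Wm$.
\hfill$\Box$

\begin{remark}
The saving concerns the number of real parameters, and not the number of bits. Each coefficient $\gamma_\tau$ in {\rm (\ref{word})} has about $bW/m$ binary digits.
\end{remark}

\section{Estimates from below for the size}
\label{S5}
The estimates from below rest on two facts. The information that a NN can extract from one parameter is limited by its depth. On the other hand, a NN that approximates a map close to $x/2$ must spend $d$ parameters in every layer. We begin with a large family of such maps.

\begin{lemma}
\label{family}
Let $\ell\geq2$ and $r:=\max\{d,\lfloor(W-d)/3\rfloor\}$, so that $W/6\leq r\leq W$. There are maps $F_s\in\Sigma_d(W,\ell;1)$, indexed by $s\in[0,1]^{r\times r}$, such that
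$$
\sup_{x\in\Omega}|F_s(x)-x/2|_\infty\leq\frac1{16},\qquad \big(F_s(x_{ij})\big)_{k_{ij}}=h_{ij}+hs_{ij},\quad1\leq i,j\leq r.
$$
Here the points $x_{ij}\in\Omega$, the indices $k_{ij}$, the numbers $h_{ij}$ and the number $h\geq1/(16W^2)$ do not depend on $s$.
\end{lemma}
{\bf Proof:} A hidden layer of dimension $d$ can copy $x\in\Omega$, so we may take $\ell=2$. If $r=d$, we take the linear maps $F_s(x):=x/2+sx/(16d)$, with $x_{ij}:=e_j$, $k_{ij}:=i$ and $h:=1/(16d)$.

Otherwise $d+3r\leq W$. Let
$$
\Delta:=\frac1{4r^2},\qquad I_i:=\Big[\frac{2i-2}{2r},\frac{2i-1}{2r}\Big],\qquad z_{ij}:=\frac{i-1}r+(2j-1)\Delta.
$$
For $1\leq j\leq r$ and $\nu\in\{-1,0,1\}$, let $P_{j,\nu}$ be the continuous function on $[0,1]$ that equals $s_{ij}(z-z_{ij}+\nu\Delta)/4$ on each $I_i$, is affine between consecutive intervals, and is constant after $I_r$. Then $|P_{j,\nu}|\leq1/(8r)$. Its slopes lie in $[0,1/4]$ on the $I_i$ and in $[-1/2,1/2]$ elsewhere. Therefore $P_{j,\nu}$ is an affine function, with coefficients in $[-1,1]$, of the $2r$ neurons $\sigma(z-k/(2r))$, $0\leq k<2r$. We define
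$$
f_s:=\sum_{j=1}^r\Big(\frac12\sigma(P_{j,1})-\sigma(P_{j,0})+\frac12\sigma(P_{j,-1})\Big).
$$
Then $|f_s|\leq1/8$, and $f_s(z)=\frac18\sum_js_{ij}\,\sigma(\Delta-|z-z_{ij}|)$ on $I_i$. The map $F_s(x):=(x+f_s(x_1)e_1)/2$ is given by a NN of width $d+3r$. It has the required properties with $x_{ij}:=z_{ij}e_1$, $k_{ij}:=1$ and $h:=1/(64r^2)$.
\hfill$\Box$

\bigskip
The next lemma uses the Borsuk--Ulam theorem in the same way as the estimates for manifold widths in \cite{DHM}.

\begin{lemma}
\label{neck}
If a NN $\Phi$ of depth $L$ satisfies $|\Phi(x)-x/2|_\infty<1/4$ on $\Omega$, then each of its matrices has rank at least $d$. In particular, its width is at least $d$ and its size is at least $d(L+1)$.
\end{lemma}
{\bf Proof:} Suppose that some $A_k$ has rank at most $d-1$. Then $A^{(k)}\circ\sigma\circ\cdots\circ A^{(0)}$ maps $\Omega$ continuously into an affine space of dimension $d-1$. By the Borsuk--Ulam theorem, it takes the same value at two points $x$ and $x'=(1,\ldots,1)-x$ of $\partial\Omega$. Hence $\Phi(x)=\Phi(x')$. This is impossible, since $|x/2-x'/2|_\infty=1/2$.
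\hfill$\Box$

\begin{theorem}
\label{lower}
Let $\ell\geq2$ and $1\leq L\leq\infty$.
\begin{itemize}
\item[(i)] If $\varepsilon\leq(4W)^{-3}$, then
$$
N(L,\varepsilon)\gtrsim\frac{W^2}L+W\sqrt d.
$$
\item[(ii)] If $\varepsilon\leq(160W^2)^{-2}$ and $\vartheta:=\log_2(1/\varepsilon)/\log_2(2wW)$, then
$$
N_w(L,\varepsilon)\gtrsim\min\Big\{W^2,\ \frac{\vartheta W^2}L+W\sqrt{\vartheta d}\Big\}.
$$
\end{itemize}
\end{theorem}
{\bf Proof:} Suppose that each $F_s$ from Lemma \ref{family} is approximated within $\varepsilon$ by a NN $\Phi_s$ of size at most $n$ and depth at most $L$. We may assume $n\leq W^2$, since otherwise both claims hold. By Lemma \ref{neck}, $n\geq2d$, and the depth of every $\Phi_s$ is at most
$$
L':=\min\{L,\lfloor n/d\rfloor-1\}\geq1.
$$
After deleting the neurons without outgoing weights and padding with zeros, every hidden layer has dimension $n$. There are then at most $n^2(n+1)\leq n^4$ positions for parameters. By an {\it architecture} we mean a choice of the depth and of $n$ positions outside which the parameters vanish. There are at most $n^{5n}\leq W^{10n}$ architectures.

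To prove (i), we count sign patterns layer by layer, as in \cite{BMM,BHLM}. Let the entries of $s$ range over $\{1/W,2/W,\ldots,1\}$. Since $\varepsilon<h/(2W)$, we can recover $s_{ij}$ by comparing $(\Phi_s(x_{ij}))_{k_{ij}}$ with $W-1$ fixed thresholds.

Fix an architecture, with parameters $\theta\in\R^n$. Suppose that we know which neurons of the first $k$ layers are active at each point $x_{ij}$. Then the inputs of the next layer at these points are fixed polynomials in $\theta$, of degree at most $k+1\leq n$. A hidden layer gives at most $r^2n\leq W^4$ such polynomials, and the final comparisons give at most $r^2W\leq W^4$. By Theorem \ref{warren} with $M=W^4$ and $D=n$, each layer multiplies the number of sign patterns by at most $2(2eW^4)^n\leq W^{8n}$. Summing over the architectures, we obtain
$$
W^{r^2}\leq W^{10n+8n(L'+1)},\qquad\hbox{and so}\qquad r^2\leq26nL'.
$$
The inequalities $L'\leq L$ and $L'\leq n/d$ now give $n\gtrsim W^2/L$ and $n^2\gtrsim W^2d$.

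To prove (ii), let the entries of $s$ range over $\{1/K,\ldots,1\}$, where $K:=\lfloor1/(80W^2\varepsilon)\rfloor\geq\varepsilon^{-1/2}$. Distinct maps $F_s$ are then at uniform distance at least $h/K\geq5\varepsilon$. Let $\Gamma:=(d+2)(L'+2)[n(w+1)]^{L'}$. We round the parameters of $\Phi_s$ toward zero to multiples of $\varepsilon/\Gamma$. By Theorem \ref{lip}, applied to each output, the rounded NN is within $2\varepsilon$ of $F_s$. Hence distinct $s$ give distinct rounded NNs, and
$$
\varepsilon^{-r^2/2}\leq W^{10n}(2w\Gamma/\varepsilon+1)^n.
$$
Taking logarithms, we find
$$
W^2\log_2(1/\varepsilon)\lesssim n\big(L'\log_2(2wW)+\log_2(1/\varepsilon)\big).
$$
Thus either $n\gtrsim W^2$ or $nL'\gtrsim\vartheta W^2$. In the second case we use $L'\leq L$ and $L'\leq n/d$ as before.
\hfill$\Box$

\bigskip
Theorem \ref{upper} and Theorem \ref{lower}(i) together give (\ref{main}).

\begin{remark}
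Let $\ell$ be fixed, and let $w$ and $1/\varepsilon\geq(4W)^3$ be at most polynomial in $W$. We state two consequences, each up to powers of $\log W$.
\begin{itemize}
\item The least size over all depths is $W\sqrt d$. It is attained with width $d$ and depth $W/\sqrt d$. No smaller depth attains it for the whole class. By Lemma {\rm \ref{neck}}, a NN of this size that approximates one of the maps $F_s$ can be neither narrower nor deeper.
\item For $W=d$, the maps $F_s$ are linear. Hence the least size needed to approximate on $\Omega$ every map $x\mapsto Ax$ with $A\in[-1,1]^{d\times d}$ is $d^{3/2}$, and it is attained at depth $\sqrt d$.
\end{itemize}
\end{remark}

\begin{remark}
We have not determined the best power of $\Lambda$ in {\rm (\ref{main})}. Theorem {\rm \ref{lower}(ii)} shows that, for bounded parameters, some power of $\log(1/\varepsilon)$ is necessary. Theorem {\rm \ref{upper}} also covers targets with fewer than $d$ outputs. However, Lemma {\rm \ref{neck}} uses both the $d$ outputs and the absence of connections that skip layers. We do not know whether the factor $\sqrt d$ is needed for scalar targets, or when such connections are allowed.
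\end{remark}

\end{document}
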